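# The Optimal Rate of Active Localization with Coarse Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with unstable linear dynamics in $\mathbb R^n$ receives one bit per step, which says whether it is within distance $r$ of an unknown landmark. Yuceel, Liberzon and Mitra gave a condition under which its initial state can be recovered with error $O(a^k)$ for every $a>1/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest eigenvalue modulus of the system matrix $A$. We show that under their condition, for an invertible input matrix and almost every $A$, the infimum of the achievable factors is exactly
$$a_*=\frac1{\lambda_{\min}}\left(\frac{|\det A|}{2}\right)^{1/(n+1)}.$$
The lower bound holds for every input matrix and every full-dimensional prior, provided that $|\det A|<2$ and the eigenvalues are multiplicatively independent. The last assumption cannot be dropped. We construct fully actuated systems with repeated eigenvalues and small priors whose error exponent exceeds the formula's by a factor of order $\sqrt n$. In particular, the optimal rate is a discontinuous function of $A$.

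## 1 Introduction

A proximity detector is among the simplest sensors a robot can carry. Since it delivers one bit per step, one might expect the speed of localization to be settled by counting bits. This paper shows that the geometry of the sensor imposes a stricter limit, and computes that limit for generic dynamics.

Data-rate theorems describe estimation and control when an encoder sees the state and chooses what to transmit [3, 4]. For a prescribed sensor, Li et al. [5] give conditions in terms of directed information. Casini, Garulli and Vicino [6] give a sufficient number of adaptive thresholds for bounded estimation error. The setting with an unknown landmark was studied by Liberzon and Mitra [2], who characterized the configurations that no input can distinguish.

Our starting point is the recent work of Yuceel, Liberzon and Mitra [1]. They show that instability makes the initial state identifiable, and give an algorithm whose uncertainty contracts by any factor $a>1/\lambda_{\min}$ per step. Their sufficient condition forces $A$ to be close to the identity, so this factor is close to one. They do not bound the speed of other algorithms.

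The first contribution is such a bound: for almost every unstable $A$ with $|\det A|<2$, no policy achieves a factor below $a_*$. For comparison, counting the bits needed to estimate $x_0$ and keep the state bounded gives only $\prod_i\max\{|\lambda_i|,1/a\}\le2$. If all modes but one are fast enough, this permits $a=\lambda_{\min}^{-1}|\det A|/2$. The true gain in the exponent over [1] is then $n+1$ times smaller. The reason is that fast localization requires frequent passes very close to the sensing sphere. Arranging these passes costs as much as learning $n+1$ coordinates to high precision, even when only the slowest mode needs that precision.

The second contribution is a policy that achieves every $a>a_*$ for almost every $A$, under full actuation and the condition of [1]. It eventually stays near one point of the sphere and refines only one coordinate of the landmark. The third contribution is a family of exceptional matrices that beat $a_*$.

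Sections 2 and 3 fix the notation and the problem. Section 4 proves the lower bound, Section 5 constructs the policy, and Section 6 combines them. Section 7 presents the exceptional matrices.

## 2 Preliminaries

*Notation.* Norms are Euclidean or spectral, and $\mathcal B(x,r)$ is a closed ball. The eigenvalues of $A$, with multiplicity, are $\lambda_1,\dots,\lambda_n$, and $\lambda=\lambda_{\min}=\min_i|\lambda_i|$. Transposes and dot products of complex vectors involve no conjugation. The letter $C$ denotes constants that may change from line to line.

**Definition 2.1.** A matrix is *nonresonant* if $\prod_i\lambda_i^{k_i}=1$ with integers $k_i$ holds only when all $k_i=0$.

Each nontrivial relation confines $A$ to the zero set of a nonzero polynomial, so almost every real matrix is nonresonant. A nonresonant matrix has distinct eigenvalues, and its positive powers are nonresonant.

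Both bounds use the following result.

**Theorem 2.2 (Szemerédi [7]).** For every $\beta>0$ and $L\ge1$ there is $q_0$ such that any subset of density at least $\beta$ in $q_0$ consecutive integers contains an arithmetic progression of $L+1$ terms.

## 3 Problem Formulation

As in [1], the dynamics and measurements are
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=\mathbf 1\{\|x_k-m\|\le r\},\tag{1}$$
where $|\lambda_i|>1$ for all $i$. The unknown *configuration* $(x_0,m)$ belongs to
$$\Omega=\{(x_0,m)\in X_0\times M:\ \|x_0-m\|\le r\}.$$
The priors $X_0$ and $M$ are compact and convex, and we assume that $\Omega$ has nonempty interior.

A *policy* chooses $u_k$ from $y_0,\dots,y_k$. If $B$ is invertible, it can therefore choose $x_k-A^kx_0$ freely for every $k\ge1$.

Let $\hat X_0[k]$ be the set of initial states of all configurations consistent with $y_0,\dots,y_k$, and put $d_k=\operatorname{diam}\hat X_0[k]$. Every estimate guaranteed to contain $x_0$ contains this set. A factor $a$ is *achievable* if some policy and some $C$ give $d_k\le Ca^k$ for all $k$ and all configurations. Let $a_{\rm opt}$ be the infimum of the achievable factors.

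We recall the hypothesis of [1] for invertible $B$. Take a smallest family of unit vectors whose open caps of angular radius $30^\circ$ cover the sphere. Let $N$ be its size and $\eta$ its largest pairwise inner product. With $\bar D=\max_{2\le j\le N+1}\|A^j-I\|$, condition (22) of [1] reads
$$\bar D\,(\operatorname{diam}M+2r)\le r\,\frac{1-\eta}{3-\eta}\sqrt{\frac{2(n+1)}n}.\tag{2}$$
Under (2), the proof of [1, Theorem 6.3] gives $a_{\rm opt}\le1/\lambda$.

**Theorem (Preview of Theorem 6.1).** If $A$ is nonresonant, $B$ is invertible and (2) holds, then $a_{\rm opt}=a_*$.

## 4 A Lower Bound from Close Calls

In this section $A$ is nonresonant, $|\det A|<2$, and $B$ and the policy are arbitrary. Lemma 4.1 shows that a fast policy must often bring the agent very close to the sensing sphere. Lemma 4.2 shows that, for each measurement history, few configurations behave this way.

Let $E$ be the real invariant subspace of a real eigenvalue or conjugate pair of modulus $\lambda$, and let $E'$ be its invariant complement. Fix $0<a<\bar a<a_*$, a constant $C_0$ and a cube $Q\subset\Omega$. Note that $\lambda\bar a<1$. Set
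$$Z=\{p\in Q:\ d_k(p)\le C_0a^k\text{ for all }k\}.$$
For a sufficiently large constant $C_1$, call time $j$ a *close call* if
$$\bigl|\,\|x_j-m\|^2-r^2\bigr|\le C_1(\lambda\bar a)^j.$$

**Lemma 4.1 (Close Calls Are Frequent).** There is $\beta>0$ such that the volume of the set of $p\in Z$ with fewer than $\beta k$ close calls in $[1,k]$ tends to zero as $k\to\infty$.

*Proof.* Fix a unit vector $v\in E$ and an open chord $I_0$ of $Q$ in direction $(v,0)$. We subdivide it recursively. If $y_0,\dots,y_{j-1}$ are constant on an interval, so are the inputs, and $\|x_j-m\|^2-r^2$ is a nonconstant quadratic on it. Removing its zeros leaves at most three intervals, and $y_j$ is constant on each. Ignore the removed points, and let $I_j(p)$ be the interval containing $p$ after step $j$. For $p\in Z$ we have $|I_k(p)|\le d_k(p)\le C_0a^k$.

Fix a large $k$, and let $\tau\le k$ be the first time with $|I_\tau(p)|\le\bar a^k$. Each level has at most $C\bar a^{-k}$ intervals longer than $\bar a^k$. Hence at most $Ck\bar a^{-k}$ intervals occur as $I_\tau$.

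Suppose $I_{j-1}(p)$ is cut at a time $j\in(\tau,k]$. Then moving $x_0$ by at most $\bar a^k$ along $v$ puts $x_j$ on the sphere. Since $\|A^jv\|\le C\lambda^j$, time $j$ is a close call.

Each $I_\tau$ has at most $3^{\beta k}$ descendants at level $k$ that are reached with fewer than $\beta k$ cuts. The configurations in the statement therefore occupy length at most $Ck(3^\beta a/\bar a)^k$ on the chord. Choose $\beta$ with $3^\beta<\bar a/a$ and integrate over the chords. ∎

The next estimate must be uniform in the vectors $c_j$, because the policy chooses them.

**Lemma 4.2 (Volume of Repeated Close Calls).** Fix $q\ge1$ and $0<\gamma<1$. Put $F=A^q$ and $L+1=\binom{n+3}3$. Let $c_0,\dots,c_L\in\mathbb R^n$ and $0<\delta\le\min\{1,r^2/2\}$. Suppose that on a measurable set $S$ of pairs $(x,m)$, the $E$-component of $x$ varies by at most $\delta$ and
$$\bigl|\,\|F^jx-m-c_j\|^2-r^2\bigr|\le\delta\qquad(0\le j\le L).\tag{3}$$
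Then $\operatorname{vol}S\le C\delta^{\gamma(n+1)}$, with $C$ independent of $S$, $\delta$ and the $c_j$.

*Proof.* We will fix the position relative to one of the spheres and combine the other constraints so that they become affine in $x$.

Translate so that $(0,0)\in S$. Then the $c_j$ are uniformly bounded. So is $S$, by (3) for $j=0,1$ and the invertibility of $F-I$. Let $\theta_i,v_i$ be the eigenvalues and eigenvectors of $F$. Choose the $v_i$ real or in conjugate pairs.

*Step 1: choosing a reference sphere.* Regard $\mathbb C^{L+1}$ as sequences indexed by $j$. Let $U_h$ be the span of the monomials of degree at most $h$ in $\theta_1^j,\dots,\theta_n^j$. The monomials of degree at most three are $L+1$ geometric sequences with distinct ratios, so they are linearly independent. Consequently,
$$\chi\in U_2\ \text{ and }\ (\theta_i^j\chi(j))_j\in U_2\quad\Longrightarrow\quad\chi\in U_1.\tag{4}$$
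For a reference index $b\in\{0,\dots,L\}$, define
$$\chi_i(j)=v_i^\top c_j,\qquad f_i^b(j)=\theta_i^j-\theta_i^b,\qquad \varphi_i^b(j)=f_i^b(j)\bigl(\chi_i(j)-\chi_i(b)\bigr).$$
Let $V_b\subset U_2$ be the span of the products $f_i^bf_l^b$. We claim that some $b$ satisfies
$$\operatorname{dist}(\varphi_i^b,V_b)\le C\operatorname{dist}(\varphi_i^b,U_2)\qquad\text{for all }i.\tag{5}$$

Fix $i$ and $b\ne b'$, and suppose $\varphi_i^b,\varphi_i^{b'}\in U_2$. Then $f_i^b\chi_i$ and $f_i^{b'}\chi_i$ lie in $U_2$. Subtracting gives $\chi_i\in U_2$, and then (4) gives $\chi_i\in U_1$. Thus $\chi_i-\chi_i(b)$ is a combination of the $f_l^b$, so $\varphi_i^b\in V_b$. Likewise $\varphi_i^{b'}\in V_{b'}$.

The distances in (5) are seminorms of $\chi_i\in\mathbb C^{L+1}$. In finite dimensions, the inclusion of kernels just proved gives
$$\operatorname{dist}(\varphi_i^b,V_b)+\operatorname{dist}(\varphi_i^{b'},V_{b'})\le C\bigl(\operatorname{dist}(\varphi_i^b,U_2)+\operatorname{dist}(\varphi_i^{b'},U_2)\bigr),$$
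with $C$ independent of the $c_j$. So each $i$ violates (5) for at most one $b$. As $L+1>n$, the claim follows. Fix such a $b$ and drop the superscripts.

*Step 2: affine constraints.* Replace $m$ by $z=F^bx-m-c_b$, which preserves volume. The vectors in (3) become
$$z_j=(F^j-F^b)x+z-(c_j-c_b).$$
The vector $z$ lies in a shell of volume $O(\delta)$, and the component $x_E$ lies in a set of volume $O(\delta^{\dim E})$. Put $n'=\dim E'$. If $n'=0$, we are done. Otherwise, fixing $(x_E,z)$ leaves a slice of $S$ in $E'$. It suffices to bound its volume by $C\delta^{\gamma n'}$ on average over each sphere $\|z\|=\varrho$ in the shell.

Use the numbers $v_i^\top y$, for the eigenvectors belonging to $E'$, as coordinates of $y\in E'$. Let $W$ and $W_0\subset W$ be the spaces of real vectors annihilating $V_b$ and $U_2$, respectively. For $w\in W$, the part of $\frac12\sum_jw_j\|z_j\|^2$ that is quadratic in $x$ vanishes. Its gradient $g(w,z)\in E'$ along the slice has coordinates
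$$g_i(w,z)=p_i(w)\,v_i^\top z-\psi_i(w),\qquad p_i(w)=w\cdot f_i,\quad\psi_i(w)=w\cdot\varphi_i.$$
The map $p:W\to E'$ vanishes on $W_0$. It is onto, because the $f_i$ are independent modulo $V_b$ and $V_b$ is closed under conjugation.

Let $\sigma_1,\dots,\sigma_{n'}$ be the singular values of $w\mapsto g(w,z)$. Any two points of the slice satisfy $|g(w,z)^\top(x-\tilde x)|\le C\delta\|w\|$ for all $w\in W$. Hence its volume is at most
$$C\prod_i\min\{1,\delta/\sigma_i\}\le C\,\Pr_w\{\|g(w,z)\|\le\delta\}.\tag{6}$$
Here $w=w_0+w_1$, with $w_0,w_1$ independent and uniform in the unit balls of $W_0$ and its orthogonal complement in $W$. The inequality in (6) follows by inscribing a box aligned with the singular vectors.

*Step 3: averaging over the sphere.* Let $z$ be uniform on $\|z\|=\varrho$, and let $\zeta$ be its orthogonal projection to $E'$. The gradient depends on $z$ only through $\zeta$. The density of $\zeta$ is proportional to $(\varrho^2-\|\zeta\|^2)^{\dim E/2-1}$. It is therefore at most $C\rho$, where
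$$\rho(\zeta)=(\varrho^2-\|\zeta\|^2)^{-1/2}\,\mathbf 1\{\|\zeta\|<\varrho\}.$$
We use the fact, familiar from the plank problem, that $\rho$ has integral at most $\pi$ along every line.

Condition on $w_1$, and write $p_i=p_i(w_1)$. These numbers are almost surely nonzero. Let $T:E'\to E'$ divide coordinate $i$ by $p_i$, and define the linear map $\Lambda(y,w_0)=T(\delta y+\psi(w_0))$. The substitution $g=\delta y$ gives
$$\Pr_{z,w_0}\{\|g\|\le\delta\}\le\frac{C\delta^{n'}}{\prod_i|p_i|}\iint_{\|y\|,\|w_0\|\le1}\rho\bigl(T\psi(w_1)+\Lambda(y,w_0)\bigr)\,dy\,dw_0.\tag{7}$$
Since $U_2$ is closed under conjugation, (5) implies
$$|\psi_i(w_1)|\le\operatorname{dist}(\varphi_i,V_b)\le C\sup_{\|w_0\|\le1}|\psi_i(w_0)|.$$
Dividing by $|p_i|$ gives $\|T\psi(w_1)\|\le C_2\|\Lambda\|$, with $C_2$ independent of $w_1$.

If $\|\Lambda\|\le\varrho/(2C_2+4)$, the argument of $\rho$ in (7) has norm at most $\varrho/2$. Otherwise, integrate first in a direction in which $\Lambda$ attains its norm, so that each line contributes at most $\pi/\|\Lambda\|$. In both cases the double integral is at most $C$.

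The probability in (7) is thus at most
$$C\min\Bigl\{1,\frac{\delta^{n'}}{\prod_i|p_i|}\Bigr\}\le C\delta^{\gamma n'}\prod_i|p_i|^{-\gamma}.$$
The vector $p(w_1)$ has bounded density and bounded support. A real coordinate contributes $|p|^{-\gamma}$ on $\mathbb R$, and a conjugate pair contributes $|p|^{-2\gamma}$ on $\mathbb C$. Both are locally integrable. Averaging over $w_1$ and using (6) completes the proof. ∎

**Theorem 4.3 (Lower Bound).** Let $A$ be nonresonant with $|\det A|<2$. For every $B$ and every policy, almost every configuration in $\Omega$ satisfies
$$\limsup_{k\to\infty}d_k^{1/k}\ge a_*.$$

*Proof.* Up to the boundary of $\Omega$, the exceptional set is a countable union of sets $Z$. It suffices to show that $\operatorname{vol}Z=0$.

A configuration with at least $\beta k$ close calls in $[1,k]$ has at least $\beta k/2$ of them in $[\beta k/2,k]$. For large $k$, Theorem 2.2 applied to consecutive blocks gives close calls at $t,t+q,\dots,t+Lq$. Here $t\ge\beta k/2$ and $q\le q_0$, with $q_0$ independent of $k$.

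Fix $t$, $q$ and the history up to time $t+Lq$, and consider the corresponding configurations in $Z$. Their inputs coincide, and their initial states differ by at most $C_0a^t$. In the variables $(x,m)=(A^tx_0,m)$, they satisfy the hypotheses of Lemma 4.2 with $\delta=C(\lambda\bar a)^t$. Their volume in $\Omega$ is therefore at most $C|\det A|^{-t}(\lambda\bar a)^{\gamma(n+1)t}$.

There are at most $C2^t$ choices of $q$ and the history. By Lemma 4.1,
$$\operatorname{vol}Z\le o(1)+C\sum_{t\ge\beta k/2}\left(\frac{2(\lambda\bar a)^{\gamma(n+1)}}{|\det A|}\right)^t.$$
Since $\bar a<a_*$, the ratio is below one for $\gamma$ close to one. Let $k\to\infty$. ∎

## 5 Control Synthesis

Near a point of the sphere, the sensor approximately compares a linear output with a threshold chosen by the agent. We first solve this threshold problem and then transfer the solution to (1). Bisecting the volume of a padded uncertainty set, as we do below, is an idea from the contextual search algorithm of Liu, Paes Leme and Schneider [8].

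**Lemma 5.1 (Tracking by Thresholds).** Let all eigenvalues of $F\in\mathbb R^{D\times D}$ have modulus at least one. Suppose $(F^q,c^\top)$ is observable for every $q\ge1$, and let $s>1$ satisfy $s^D|\det F|<2$. Then there are $\epsilon,C>0$ with the following property.

Suppose $\omega\in\mathbb R^D$ is known within distance $\Delta$. At each step $j\ge1$ we choose $\tau_j$ and learn whether $c^\top F^j\omega+e_j\le\tau_j$, where $e_j$ is unknown. We can choose $\tau_j$ and an estimate $\hat\omega_j$ from the earlier answers so that
$$\|F^j(\omega-\hat\omega_j)\|+|c^\top F^j\omega-\tau_j|\le C\Delta s^{-j}\tag{8}$$
whenever $|e_i|\le\epsilon\Delta s^{-i}$ for all $i<j$.

*Proof.* Normalize so that $\|c\|=\Delta=1$ and $\omega\in K_0=\mathcal B(0,1)$. Put $G=sF$ and $h_j(\omega)=c^\top G^j\omega$. Each answer compares $h_j(\omega)$ with $s^j\tau_j$, with error at most $\epsilon$.

We will find $\epsilon\le1$ and $T$ such that, using bounded thresholds, we learn $G^t\omega$ within distance one at some time $1\le t\le T$. Restarting with $G^t\omega$ as the unknown then gives (8).

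Let $\Gamma=\sup_{j\ge0}\|G^{-j}\|<\infty$ and $P=\epsilon G^{-T}\mathcal B(0,1)$. For $j\le T$ we have $|h_j|\le\Gamma\epsilon$ on $P$. At step $j$, choose the threshold that bisects the volume of $K_{j-1}+P$. Let $K_j$ be the part of $K_{j-1}$ consistent with the answer up to error $\epsilon$. Then $K_j+P$ lies in one half of $K_{j-1}+P$, enlarged by a slab of $h_j$-width $(1+\Gamma)\epsilon$.

A convex body contains the two cones joining any section to its extreme points in the normal direction. Hence a slab of width $w'$ holds at most a fraction $Dw'/w$ of a body of width $w$.

Choose $\gamma>0$ with $(\frac12+\gamma)|\det G|<1$, and set $\kappa=D(1+\Gamma)/\gamma$. Call step $j$ *wide* if $h_j(K_{j-1})$ has length at least $\kappa\epsilon$, and *narrow* otherwise. A wide step multiplies the padded volume by at most $\frac12+\gamma$, and no step increases it. If $J$ of the first $T$ steps are wide, comparison with $\operatorname{vol}P$ gives
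$$\epsilon^D|\det G|^{-T}\le(\tfrac12+\gamma)^J(1+\Gamma)^D.$$
So there is $\beta>0$, independent of $\epsilon$, such that at least $\beta T$ steps are narrow for all sufficiently large $T$.

By Theorem 2.2, there are narrow steps $t,t-q,\dots,t-(D-1)q$, with $q$ bounded independently of $\epsilon$ and $T$. For $\omega',\omega''\in K_t$,
$$|c^\top G^{-iq}G^t(\omega'-\omega'')|\le\kappa\epsilon\qquad(0\le i<D).$$
Observability gives $\operatorname{diam}(G^tK_t)\le C_3\epsilon$, with $C_3$ independent of $\epsilon$ and $T$. Choose first $\epsilon\le1/C_3$ and then $T$. ∎

**Corollary 5.2 (Small Priors).** Let $A$ be nonresonant with $|\det A|<2$, and let $B$ be invertible. For every $a>a_*$ there is $\Delta>0$ such that $a$ is achievable whenever $x_0$ and $m$ are known within $\Delta$.

*Proof.* We may assume $a<1/\lambda$. Then $s=1/(\lambda a)$ satisfies $s>1$ and $s^{n+1}|\det A|<2$.

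Choose a unit vector $\nu$ with $\nu^\top v\neq0$ for every eigenvector $v$ of $A$. Let $\hat m$ be the estimate of $m$. The ray $\hat m+t\nu$ meets the sensing sphere at an unknown $t_*=r+O(\Delta)$. Apply Lemma 5.1 with
$$\omega=(x_0,-t_*),\qquad F=\operatorname{diag}(A,1),\qquad c=(\nu,1).$$
Every $F^q$ has distinct eigenvalues, so the observability condition holds.

Let $\hat x_0$ be the state component of $\hat\omega_j$. At step $j$, steer so that $\nu^\top(x_j-\hat m)=\nu^\top A^jx_0-\tau_j$, and so that $x_j-\hat m$ and $A^j(x_0-\hat x_0)$ have the same projection to $\nu^\perp$.

By (8), the agent is within $O(\Delta)$ of $\hat m+r\nu$. There the sphere is a graph over $\nu^\perp$ with slope $O(\Delta)$. Hence $y_j=1$ exactly when
$$\nu^\top A^jx_0-t_*+e_j\le\tau_j,\qquad\text{where }|e_j|\le C\Delta^2s^{-j}.$$
For small $\Delta$ this error is within tolerance, so (8) holds for all $j$ by induction. Thus $\|x_0-\hat x_0\|\le C\|A^{-j}\|s^{-j}\le Ca^j$. ∎

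The priors allowed by (2) need not be small. The next statement reduces them to that case.

**Proposition 5.3 (Acquisition).** Let $A$ be nonresonant, let $B$ be invertible, and assume (2). Then $|\det A|<2$. Moreover, for every $\Delta>0$, some policy learns both the current state and $m$ within $\Delta$ in a bounded number of steps.

*Proof.* See Appendix A. ∎

## 6 Putting the Bounds Together

**Theorem 6.1 (Optimal Rate).** If $A$ is nonresonant, $B$ is invertible and (2) holds, then
$$a_{\rm opt}=\frac1{\lambda_{\min}}\left(\frac{|\det A|}2\right)^{1/(n+1)}.$$

*Proof.* Proposition 5.3 gives $|\det A|<2$, so $a_{\rm opt}\ge a_*$ by Theorem 4.3.

Given $a>a_*$, run the policy of Proposition 5.3 until it reaches the accuracy required by Corollary 5.2. Then run the policy of that corollary from the current state; it does not need a positive measurement to start. The first stage has bounded length and known inputs, so propagating the estimate back to time zero changes only the constant. ∎

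*Remark 1.* For $n\ge2$, Appendix A shows that (2) implies $\ln\lambda\le0.2\cdot2^{-n}$ and $\ln|\det A|\le0.048$. The exponent $\ln(1/a)$ guaranteed in [1] is therefore exponentially small in $n$, while the optimum in Theorem 6.1 is at least $0.64/(n+1)$. For $n=2$ and $\lambda=1.014$, the values in the first experiment of [1], the factor improves from about $0.986$ to below $0.80$.

*Remark 2.* The formula makes precise the observation of [1] that instability helps. Multiplying $A$ by $t>1$ multiplies $a_*$ by $t^{-1/(n+1)}$. Accelerating only a mode other than the slowest makes $a_*$ worse.

## 7 A Resonant Example

When an eigenvalue is repeated, its eigenspace can affect the measurements through only a few scalar quantities. The agent can temporarily learn these in place of the full state.

**Theorem 7.1 (Discontinuity).** For an integer $K\ge200$, let $n=K^2+1$, $B=I$ and
$$A=\operatorname{diag}(\lambda,\theta I_{K^2}),\qquad\lambda=2^{1/K^3},\qquad\theta=2^{(1-1/K)/K^2}.$$
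For all sufficiently small priors, $a_{\rm opt}\le2^{-1/(90K^2)}$. With the same priors, every nonresonant matrix sufficiently close to $A$ has $a_{\rm opt}>2^{-2/K^3}$.

The two exponents differ by a factor of at least $\sqrt{n-1}/180$.

*Proof.* At $A$ we have $|\det A|<2$ and
$$\log_2(1/a_*)=K^{-3}+\frac{K^{-1}-K^{-3}}{K^2+2}<2K^{-3}.$$
The second assertion follows from Theorem 4.3 and the continuity of $a_*$.

For the first, put $s=2^{1/(3K^3)}$, so that $\lambda=s^3$. Write $x=(x^1,x')$ and $m=(m^1,m')$. Fix a small $\Delta$ and then a large $T_0$. The policy runs cycles with parameters $T=T_0,2T_0,4T_0,\dots$. Constants below may depend on $K$ and $r$, but not on $T$. A cycle starts from the following knowledge of the current state and the landmark:

$(P_T)$ Each pair $(x^i,m^i)$ with $i\ge2$ is known within $\Delta$, $x^1$ within $s^{-4T}$, and $m^1$ within $s^{-2T/3}$.

Small priors give $(P_{T_0})$.

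*First phase ($T$ steps).* Visit the coordinates $i=2,\dots,n$ cyclically. Each runs its own copy of Lemma 5.1 for $(x^i,m^i)$, with $F=\operatorname{diag}(\theta^{K^2},1)$, $c=(1,-1)$ and factor $s^{K^2}$. This is allowed because $s^{2K^2}\theta^{K^2}=2^{1-1/(3K)}<2$. The different starting times affect only constants.

When coordinate $i$ is visited, steer so that $x^i-m^i-r$ equals its output minus its threshold. Steer the estimates of all other coordinates of $x-m$ to zero. By induction, at step $k$ of the phase those coordinates are $O(\Delta s^{-k}+s^{-2T/3})$. They enter the comparison quadratically, so its error is $O(\Delta^2s^{-2k}+s^{-4T/3})$. This is within tolerance by the choice of $\Delta$ and $T_0$. At the end of the phase, $x'$ and $m'$ are known within $Cs^{-T}$.

*Second phase ($\lfloor T/(6K)\rfloor$ steps).* Stop refining $x'$ and $m'$, and keep the estimate of $x'-m'$ at zero. At step $j$ of this phase,
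$$x'-m'=\theta^j\xi-\zeta,\qquad\|\xi\|,\|\zeta\|\le Cs^{-T},\qquad\theta^j\le s^{T/2},$$
for fixed unknown vectors $\xi,\zeta$. As long as $x^1-m^1>0$, the measurement tests whether $x^1-m^1\le\phi(\theta^j)$, where
$$\phi(t)=\bigl(r^2-\|\zeta\|^2+2t\,\xi^\top\zeta-t^2\|\xi\|^2\bigr)^{1/2}=\sum_{l\ge0}b_lt^l.$$
Here $b_0=r+O(s^{-2T})$. The function $\phi$ is analytic and bounded on a complex disc of radius $s^T/C$. Cauchy's estimates give $b_l=O(s^{-lT})$ for $1\le l<K$, and
$$\phi(\theta^j)=\sum_{l<K}b_l\theta^{lj}+O\bigl(2^{-T/(6K^2)}\bigr).\tag{9}$$

Apply Lemma 5.1 with factor $2^{1/(3K)}$, $c=(1,\dots,1)$ and
$$\omega=(x^1,\,-m^1-b_0,\,-b_1,\dots,-b_{K-1}),\qquad F=\operatorname{diag}(\lambda,1,\theta,\dots,\theta^{K-1}),$$
where $x^1$ is taken at the start of the phase. The vector $\omega$ is known within $\Delta$, and the eigenvalues of $F$ are distinct and positive. The determinant condition holds because $\log_2\det F<\frac12$ and $(K+1)/(3K)<\frac12$.

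Implement the threshold by making the first coordinate of the state equal to $\lambda^jx^1-\tau_j$. By (8), it exceeds $m^1$ by $r+O(\Delta)>0$. The error in (9) is below the tolerance, which is at least $\epsilon\Delta2^{-T/(18K^2)}$ throughout the phase.

*End of the cycle.* The current $x^1$ and the number $m^1+b_0$ are now known within $C2^{-T/(18K^2)}=Cs^{-KT/6}$. So $m^1$ is known within $Cs^{-2T}$, while $x'$ and $m'$ are known within $Cs^{-T/2}$. This gives $(P_{2T})$.

Throughout the next cycle, the total elapsed time $k$ is at most $5T$. Hence $x_0^1$ is known within $C2^{-k/(90K^2)}$. The error in the current $x'$ is always bounded, so $x_0'$ is known within $C\theta^{-k}$. Thus $d_k\le C2^{-k/(90K^2)}$ for all $k$. ∎

## 8 Conclusion

For nonresonant, fully actuated systems satisfying the condition of [1], the contraction factor can be lowered from $1/\lambda_{\min}$ to anything above $a_*$, and not below it. Resonant systems can be much faster.

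The results are asymptotic. The lower bound excludes a guarantee valid at all times, but it does not bound the error at each individual time. The policies rely on exact measurements, and we make no claim about their constants or computational cost. The exact rate remains open for resonant matrices and for underactuated systems.

## Appendix A. Proof of Proposition 5.3

We first convert (2) into a bound on the drift. We then give a short round of measurements that improves the estimate of $x-m$, and use such rounds to improve the estimate of $m$. Assume $n\ge2$ until the last paragraph.

### A.1 Consequences of (2)

By Jung's theorem [9], $M\subset\mathcal B(\hat m,\mu)$ for some $\hat m$, with $\mu=\sqrt{n/(2n+2)}\operatorname{diam}M$. Two of the open caps must overlap, so $\eta>\frac12$ and $(1-\eta)/(3-\eta)<\frac15$. Hence (2) gives
$$\bar D\le\sqrt3/10<0.174,\qquad\bar D(r+\mu)\le r/5.\tag{10}$$
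Considering $\mu\le r$ and $\mu>r$ separately, we obtain
$$\bar D(d+\mu)\le0.35\,d\qquad\text{whenever }\ 0.99\min\{r,\mu\}\le d\le r.\tag{11}$$

For $n=2$ we have $N\ge7$. In general, a cap covers a fraction $\int_0^{\pi/6}\sin^{n-2}t\,dt\big/\int_0^\pi\sin^{n-2}t\,dt\le2^{-n}$ of the sphere. For $n=3,4,5$ this fraction is below $1/14$, $1/34$ and $1/77$, respectively. It follows that $N+1\ge16n^2/9$ for all $n\ge3$.

Each eigenvalue $\lambda_i$ satisfies $|\arg\lambda_i^j|<0.18$ for $2\le j\le N+1$, and hence $|\arg\lambda_i|<0.36$. The arguments add without wrapping, so $\log A^{N+1}=(N+1)\log A$ for principal logarithms. Therefore
$$\ell:=\|\log A\|\le\frac{-\ln(1-\bar D)}{N+1}\le\frac{1.1\,\bar D}{N+1}.$$
In particular, $2n\ell\le0.096$ and $|\det A|\le e^{0.048}<2$.

For $d$ as in (11), put $R_j=e^{j\ell}(d+\mu)-\mu$. Since $e^{2n\ell}-1\le1.05\cdot2n\ell$,
$$R_{2n}/d-1\le0.4043\cdot\frac{2n}{N+1}.$$
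The right side is at most $0.203$ for $n=2$ and at most $0.455/n$ for $n\ge3$. In both cases,
$$n(R_{2n}^2-d^2)\le0.98\,d^2.\tag{12}$$

### A.2 One Round

Propagate an estimate $\hat x$ through (1), and let $e=(x-m)-(\hat x-\hat m)$. Initially take $\hat x=\hat m$, so that $\|e\|\le r$. In one step $e$ changes by $(A-I)(e+m-\hat m)$, and $\|A-I\|\le e^\ell-1$. If a round starts with $\|e_0\|\le d$, then
$$\|e_j\|\le R_j,\qquad\|e_{j+1}-e_j\|\le R_{j+1}-R_j.$$
For $d$ as in (11), we reduce the bound to $d'=d\sqrt{1-1/(100n)}$ in at most $2n$ steps.

Let $\nu_1,\dots,\nu_{2n}$ list the coordinate vectors and their negatives. Set
$$h_j=\sqrt{R_j^2-d'^2},\qquad t_j=h_j+\sqrt{r^2-d'^2}.$$
At step $j$, steer to $\hat x-\hat m=-t_j\nu_j$. The measurement is positive exactly when $\Phi_j\le0$, where
$$\Phi_j=\|e_j-t_j\nu_j\|^2-r^2=\|e_j\|^2-R_j^2-2t_j(\nu_j^\top e_j-h_j).$$
If it is positive, then
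$$\|e_j-h_j\nu_j\|^2-d'^2=\frac{h_j}{t_j}\Phi_j+\Bigl(1-\frac{h_j}{t_j}\Bigr)(\|e_j\|^2-R_j^2)\le0.$$
In that case, add $h_j\nu_j$ to $\hat x$ and end the round.

If all $2n$ measurements are negative, then $\nu_j^\top e_j<h_j$ for every $j$. The function $R\mapsto\sqrt{R^2-d'^2}$ has derivative at least one, so
$$\nu_j^\top e_{2n}<h_j+R_{2n}-R_j\le h_{2n}.$$
By (12), $\|e_{2n}\|^2\le nh_{2n}^2\le0.99\,d^2\le d'^2$.

### A.3 Refining the Landmark

Repeated rounds reach the bound $d_*=0.99\min\{r,\mu\}$ and then restore it at the end of every round. Thus $x-m$ is known within $d_*$ at two times $k<k'$ that are as far apart as we wish.

As in [1, Lemma 4.1], subtraction eliminates $m$. It determines $x_k$ within $2d_*\|(A^{k'-k}-I)^{-1}\|$, which tends to zero as $k'-k$ grows. For a large enough gap, $m=x_k-(x_k-m)$ is therefore known within $0.995\mu$.

Update $\hat m$, shift $\hat x$ by the same vector so that $e$ is unchanged, and replace $\mu$ by $0.995\mu$. The bounds (10) still hold, and the current bound on $\|e\|$ still lies in the range of (11). Finitely many repetitions make both $\mu$ and the bound on $\|e\|$ smaller than $\Delta/2$. Both $x$ and $m$ are then known within $\Delta$.

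Finally, let $n=1$. Then $N=2$ and $\eta=-1$, and (2) gives $A>1$ and $(A-1)(r+\mu)\le r/6$, where $\mu=\frac12\operatorname{diam}M$. In particular $A<2$. For $d$ in the range of (11), one step increases the bound on $|e|$ to at most $1.4d$. Steering to $\hat x-\hat m=-r$ reveals the sign of $e$ and reduces the bound to $0.7d$. This replaces the round of A.2, and the rest of the argument is unchanged. ∎
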